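# When the K-Means Algorithm Finds a Small Group in Panel Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grouped panel models are often fitted by running the K-means iteration from many random partitions, while the theory describes the global least-squares (LS) minimizer. We show that these estimators differ when one group contains almost all of the $N$ units. We assume i.i.d. Gaussian errors and $T/\log N\to\infty$. The model has either grouped fixed-effects (GFE) without covariates, or group-specific slopes with a common regressor Gram matrix. Let a small group have $n$ units and a fixed per-period signal-to-noise ratio $\delta$. With GFE, two groups and any ratio $T/N$, the critical size is of order $\sqrt{N+N^2/T}$. Below it, exponentially many starts all fail; above it, one start succeeds. A group of size $o(\sqrt N)$ is therefore missed however long the panel is, although LS recovers it once $nT/(N+T)\to\infty$. We also find exact thresholds. With two groups the threshold is $0.127\ldots\times N/(\delta\sqrt T)$ in the slope model, and in the GFE model when $T/N\to0$. With $K$ fitted groups and GFE it is $\sqrt{2N/K}/\delta$ when $T/(N\log N)\to\infty$. In both GFE regimes, sufficiently small groups are missed for every fixed $K$, within stated limits on the number of starts, so no information criterion can restore them.

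*Keywords*: Clustering, grouped fixed-effects, K-means, Lloyd's algorithm, panel data

*JEL Codes*: C23, C38, C63

## 1 Introduction

Latent groups offer a parsimonious description of heterogeneity in panel data. Following Lin and Ng (2012) and Bonhomme and Manresa (2015), they are often estimated by minimizing the sum of squared residuals (SSR) over partitions. The asymptotic theory concerns the global minimizer. In practice one runs the iteration of Lloyd (1982) from many starting values and keeps the best fit. This gap has motivated other estimators (Chetverikov and Manresa, 2022; Mugnier, 2022), but the behavior of the standard procedure itself is not well understood.

Nishi (2025) points out that estimated groups are often very unequal in size, and studies the LS estimator when some groups have a vanishing share. His message is that a longer panel compensates for a smaller group. His simulations compute the estimator from 1000 uniformly random partitions. We ask when that computation finds a small group.

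We study Gaussian panels with one dominant group and obtain three sets of results.

First, for two groups we determine the order of the critical size for every ratio $T/N$. It is the geometric mean of $N$ and the size scale beyond which LS succeeds. Below the critical size, $e^{cN}$ starts all end by cutting the dominant group in two. Above it, a single start suffices. With GFE the critical size never falls below order $\sqrt N$, so a longer panel eventually stops helping.

Second, we find the exact threshold in the slope model, and in GFE panels that are short ($T/N\to0$) or long ($T/(N\log N)\to\infty$).

Third, in short and long GFE panels the failure occurs for every fixed number of fitted groups. It therefore carries over to every information criterion computed from the fitted partitions.

The reason is as follows. A random start bisects the dominant group, and the small group joins one half. The iteration isolates the small group only if it moves the mean of that half far enough. This displacement is linear in the distance between the groups, whereas the LS gain from isolating the small group is quadratic in that distance.

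Several earlier works analyze Lloyd's iteration. Lu and Zhou (2016) prove recovery from a sufficiently accurate start. Chaudhuri, Dasgupta and Vattani (2009) follow the separating direction for a variant of 2-means. We follow both its direction and its offset, and the offset produces the threshold. Qian, Zhang and Chen (2020) describe spurious minima in which several centers share one cluster. Silva-Sánchez and Lederman (2025) and Lederman et al. (2026) show that, in high dimension and with enough noise, a point's influence on its own center turns almost every partition into a fixed point. That mechanism is behind our $\sqrt N$ floor. Emelianenko, Ju and Rand (2008) show that the population iteration does not degenerate on bounded domains, and our Theorem 4 needs a dimension-free Gaussian result of that kind. To our knowledge, these works do not give a size threshold for a small group or the number of starts it defeats.

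Our results have limits. We do not treat GFE together with unit-specific covariates, and we do not find the exact constant when $T$ is proportional to $N$. The exponential failure needs one dominant group. Proposition 2 shows that a bounded number of starts can suffice when there are several large groups.

Section 2 gives the models and assumptions. Section 3 treats two fitted groups and Section 4 treats more. Section 5 concludes. Proofs are in the appendices.

**Notation**: $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix. $\varphi$ and $\Phi$ are the standard normal density and distribution function, $\bar\Phi=1-\Phi$, and $\Phi_d$ is the standard Gaussian measure on $\mathbb R^d$. "W.p.a.1" means with probability approaching one, over both the data and the starts.

## 2 Model and Assumptions

### 2.1 Models and the algorithm

Units $i\in[N]=\{1,\dots,N\}$ belong to nonempty groups $G_1^0,\dots,G_{K^0}^0$, with nonrandom labels $k_i^0$ and sizes $N_k^0$. For $t\in[T]$ we consider either
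$$y_{it}=x_{it}'\theta_{k_i^0}+\varepsilon_{it}\tag{1}$$
or
$$y_{it}=\mu_{k_i^0t}+\varepsilon_{it}.\tag{2}$$
In (1), the $p$ regressors are nonrandom and $T^{-1}\sum_tx_{it}x_{it}'=Q$ is positive definite and the same for all $i$. Parameters are unrestricted.

Let $\sigma^2$ be the error variance. In (1), put $d=p$, $z_i=\sigma^{-1}(TQ)^{-1/2}\sum_tx_{it}y_{it}$ and $\nu_k=\sigma^{-1}(TQ)^{1/2}\theta_k$. In (2), put $d=T$, $z_i=(y_{i1},\dots,y_{iT})'/\sigma$ and $\nu_k=(\mu_{k1},\dots,\mu_{kT})'/\sigma$. Under Assumption 1 below, both models become
$$z_i=\nu_{k_i^0}+e_i,\qquad e_i\ \text{i.i.d. }N(0,I_d).$$
Up to a scale factor and a term free of the parameters, the SSR of unit $i$ is the squared distance from $z_i$ to the transformed parameter. The usual algorithm with $K$ fitted groups is thus the following.

**Algorithm 1.**

1. Assign the units independently and uniformly to $S_1,\dots,S_K$.
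2. Compute the mean $m_k$ of the $z_i$ in each $S_k$. Drop any empty group.
3. Reassign every unit to the nearest mean. Stop if nothing changes; otherwise return to Step 2.

One execution is a *run*. The *computed estimator* is the terminal partition with the smallest SSR among $R$ independent runs. Ties in Step 3 have probability zero.

### 2.2 Assumptions

**Assumption 1.** (a) The $\varepsilon_{it}$ are i.i.d. $N(0,\sigma^2)$. (b) $K^0\ge2$, $K\ge2$ and $p$ are fixed, $N\to\infty$, and $T/\log N\to\infty$. (c) For constants $0<\underline\delta\le\bar\delta$, we have $\underline\delta\le\|\nu_k-\nu_l\|/\sqrt T\le\bar\delta$ for all $k\ne l$.

**Assumption 2.** The set $G=[N]\setminus G_1^0$ has size $n=o(N)$.

Assumption 1(c) is the usual separation condition. Assumption 2 makes group 1 dominant and all others small. The results are governed by
$$\Pi=\sum_{k\ge2}N_k^0\|\nu_k-\nu_1\|,\qquad\kappa=\frac{\Pi}{\sqrt{N(N+d)}}.$$
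When $K^0=2$, write $\delta=\|\nu_2-\nu_1\|/\sqrt T$, so that $\Pi=n\delta\sqrt T$.

**Definition 1.** A run is *trapped at level* $\tau>0$ if, at every iteration, each of the $K$ fitted groups contains at least $\tau N$ units of the dominant group.

In a trapped run, all fitted means satisfy $\|m_k-\nu_1\|=o_p(\sqrt T)$, by (A.1) and (A.3) below. Every fitted group then estimates the parameter of the dominant group, and none estimates that of a small group.

## 3 Results for Two Fitted Groups

### 3.1 The LS estimator

We begin with a benchmark.

**Proposition 1.** *Suppose Assumptions 1–2 hold and $K=K^0=2$.*

*(i) If $nT/(N+d)\to\infty$, the true partition is the unique LS minimizer w.p.a.1.*

*(ii) If $d/N\to0$ and $nT/N\to0$, it is not an LS minimizer w.p.a.1.*

*(iii) Suppose each run instead takes the $z_i$ of two randomly drawn units as its initial means. If $Rn/N\to\infty$, some run ends at the true partition w.p.a.1.*

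Part (iii) uses the initialization of Forgy (1965). Together with (i), it shows that the failure below is caused by the random-partition start and is not a computational limit of the problem.

**Remark 1.** We do not use Theorem 1 of Nishi (2025), because its conditions are not sufficient. The design $x_{it}=1$, $n=\lfloor N^{1/2}\rfloor$, $T=\lfloor N^{1/4}\rfloor$ satisfies them, but falls under part (ii). The bound in his Lemma A.1 does not hold uniformly over memberships.

### 3.2 The critical group size

**Theorem 1.** *Suppose Assumptions 1–2 hold and $K=2$. There are an absolute constant $c>0$ and a constant $C$ depending only on $\underline\delta$ with the following properties.*

*(i) If $\limsup\kappa<c$ and $\log R\le cN$, then w.p.a.1 all $R$ runs are trapped at level $c$.*

*(ii) If $K^0=2$, $n\to\infty$ and $\liminf\kappa>C$, then w.p.a.1 a given run reaches the true partition in $O(\log N)$ iterations. The computed estimator equals the true partition w.p.a.1 for every $R\ge1$.*

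No restriction is placed on $T/N$. With $n_{\mathrm{LS}}=(N+d)/(\delta^2T)$, the scale appearing in Proposition 1, we have
$$\kappa=\frac{n}{\sqrt{N\,n_{\mathrm{LS}}}}.$$
For example, let $n=N^\alpha$ and $T=N^\beta$ with $0<\alpha<1$ and $\beta>0$. LS recovers the groups if $\beta>1-\alpha$. Algorithm 1 fails if $\beta<2(1-\alpha)$, and with GFE it also fails for every $\beta$ if $\alpha<1/2$. Outside these regions and their boundaries it succeeds.

### 3.3 The exact threshold

Define
$$\psi(t)=\bar\Phi(t)\Bigl\{2t+\frac{\varphi(t)}{\Phi(t)}\Bigr\}-\varphi(t),\qquad\kappa^*=\max_{t\ge0}\psi(t).$$
Since $\psi(0)=0$, $\psi'(0)>0$ and $\psi(t)\to0$ as $t\to\infty$, the maximum is positive and attained at some $t^*>0$. Numerically, $\kappa^*\approx0.127$ and $t^*\approx0.78$.

**Theorem 2.** *Suppose Assumptions 1–2 hold, $K=2$ and $d/N\to0$.*

*(i) If $\limsup\kappa<\kappa^*$, there is $c>0$ such that, when $\log R\le cN$, w.p.a.1 all runs are trapped at level $c$.*

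*(ii) If $K^0=2$, $n\to\infty$ and $\liminf\kappa>\kappa^*$, the conclusions of Theorem 1(ii) hold.*

The threshold is thus $n=\kappa^*N/(\delta\sqrt T)$. It applies to model (1) for any $T$ allowed by Assumption 1, and to model (2) when $T/N\to0$.

**Remark 2.** The proof of (i) shows that *every* start with nearly equal group sizes is trapped. This includes starts that already place the whole small group in one fitted group.

## 4 The Case of More Fitted Groups

### 4.1 Long and short panels with GFE

In long panels the exact threshold can be found for every $K$.

**Theorem 3.** *Consider model (2) under Assumptions 1–2, with $T/(N\log N)\to\infty$.*

*(i) If $\limsup\kappa<\sqrt{2/K}$, there is $c>0$ such that, when $\log R\le c\min\{N,T/N\}$, w.p.a.1 no unit of the dominant group is ever reassigned in any run. All runs are trapped at level $1/(2K)$.*

*(ii) If $K^0=2$ and $\kappa$ has a finite limit greater than $\sqrt{2/K}$, then w.p.a.1 a given run has $G$ as one of its fitted groups from the second reassignment onward.*

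The threshold is $n=\sqrt{2N/K}/\delta$ and does not involve $T$. Part (i) allows any polynomial number of starts.

**Theorem 4.** *Consider model (2) under Assumptions 1–2, with $T/N\to0$. There are $\kappa_K,\tau>0$ depending only on $K$, and $c>0$, such that if $\limsup\kappa<\kappa_K$ and $\log R\le c\sqrt T$, then w.p.a.1 all runs are trapped at level $\tau$.*

### 4.2 Information criteria

An information criterion chooses among the partitions computed for $K=1,\dots,K_{\max}$. Applying Theorems 3 and 4 to each $K\ge2$ gives the following.

**Corollary 1.** *Consider model (2) under Assumptions 1–2, with $\kappa\to0$ and $K_{\max}$ fixed. Suppose either $T/N\to0$ and $\log R=o(\sqrt T)$, or $T/(N\log N)\to\infty$ and $R$ is polynomial in $N$. There is $\tau>0$ such that w.p.a.1, whatever rule selects $K$, every selected group contains at least $\tau N$ units of the dominant group.*

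In particular, this covers the criteria of Bonhomme and Manresa (2015) and Nishi (2025) when they are computed by Algorithm 1. No penalty can select a group that none of the candidate partitions contains.

### 4.3 Several large groups

We now drop Assumption 2. Suppose $N_k^0/N\to\pi_k\ge0$. Put $\bar\nu=\sum_kN_k^0\nu_k/N$, and suppose $(\nu_g-\bar\nu)'(\nu_h-\bar\nu)/T\to\Lambda_{gh}$. Let $\Omega=\Lambda\,\mathrm{diag}(\pi)\Lambda$, and let $\zeta^{(1)},\dots,\zeta^{(K^0)}$ be i.i.d. $N(0,\Omega)$.

**Proposition 2.** *Suppose Assumption 1 holds, $K=K^0$, and $\Omega_{gg}>0$ for all $g$. For fixed $R$, the probability that some run ends at the true partition tends to $1-(1-q)^R$, where*
$$q=P\bigl(g\mapsto\arg\max_k\zeta_g^{(k)}\text{ is a bijection}\bigr).$$
*Moreover, $q>0$ if and only if no two coordinates of $\zeta^{(1)}$ have correlation one.*

The condition says that the vectors $\nu_g-\bar\nu$, projected on the span of those of the large groups, point in distinct directions in the limit. It can hold with three or more large groups, however small the remaining groups are. With exactly two large groups and $K^0\ge3$, $\Omega$ has rank one and $q=0$.

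## 5 Conclusion

In Gaussian panels with one dominant group, K-means from random partitions can miss a small group that LS recovers. For two groups we found the critical size up to constants for every $T/N$, and we found it exactly in the slope model and in short and long GFE panels. Below that size, neither exponentially many starts nor, with GFE and $n=o(\sqrt N)$, additional periods solve the problem. For two groups, initializing at sampled units does solve it whenever $nT/(N+d)\to\infty$ and the number of starts is large relative to $N/n$. The exact constant for $T$ proportional to $N$, and models with general covariates and dependent errors, remain open.

## Appendix A: Proofs of Results of Section 3

The algorithm is translation equivariant, so we set $\nu_1=0$. Let $E$ and $Z$ have rows $e_i'$ and $z_i'$, and let $N_k=|S_k|$. A superscript $+$ denotes the next iterate, and $C$ is a generic constant. Note that $d\le T$.

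We use the following result (Davidson and Szarek, 2001, Theorem II.13). For an $a\times b$ standard Gaussian matrix with $a\le b$, each of the events $s_{\max}>\sqrt b+\sqrt a+x$ and $s_{\min}<\sqrt b-\sqrt a-x$ has probability at most $e^{-x^2/2}$. Combined with Bernstein's inequality and a union bound, it shows that w.p.a.1
$$\|E\|\le\sqrt d+2\sqrt N,\qquad\max_{i,j}\bigl|e_i'e_j-d\,1\{i=j\}\bigr|+\max_{i,k}|e_i'\nu_k|\le C\sqrt{T\log N}=o(T).\tag{A.1}$$
We work on this event. If $m_S$ is the mean of a nonempty $S\subset G_k^0$, then uniformly in $i$ and $S$,
$$\|z_i-m_S\|^2=\|\nu_{k_i^0}-\nu_k\|^2+d\,(1\mp1/|S|)+o(T),\tag{A.2}$$
with the minus sign when $i\in S$. Hence a partition whose groups each lie within one true group keeps this property. In particular, the true partition is a fixed point. For every set $S$ and every iteration we also have
$$\Bigl\|\sum_{i\in S}z_i\Bigr\|\le\|E\|\sqrt{|S|}+\Pi,\qquad\mathrm{SSR}-\mathrm{SSR}^+\ge\sum_k|S_k^+|\,\|m_k^+-m_k\|^2.\tag{A.3}$$

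For $K=2$, put $w=m_1-m_2$, $u=w/\|w\|$ and $t=u'(m_1+m_2)/2$. Then $S_1^+=\{i:u'z_i>t\}$. With $\bar z$ the overall mean,
$$m_1+m_2=2\bar z+(N_2-N_1)w/N.\tag{A.4}$$
The total sum of squares minus the SSR is
$$B=\frac{N_1N_2}N\|w\|^2=\|Z'v_{S_1}\|^2,$$
where $v_S$ is the unit vector proportional to $1_S/|S|-1_{S^c}/|S^c|$. Its entries are at most $\min\{|S|,|S^c|\}^{-1/2}$ in absolute value.

**Lemma A.1.** *For $\eta>0$ there is $\rho\in(0,1)$, depending only on $K$ and $\eta$, with the following property. If $d\le\rho N$, then w.p.a.1, for every intersection $A$ of at most $K-1$ half-spaces, the set $S=\{i:z_i\in A\}$ satisfies*
$$\bigl||S|/N-\Phi_d(A)\bigr|\le\eta,\qquad\Bigl\|\frac1N\sum_{i\in S}e_i-\int_Az\,d\Phi_d\Bigr\|\le\eta.$$

**Proof.** Intersections of at most $K$ half-spaces have VC dimension at most $C_Kd$. For a class of VC dimension $V$, the expected uniform deviation of the empirical measure is at most $C\sqrt{V/N}$ (Vershynin, 2018, Theorem 8.3.23). By the bounded differences inequality, the uniform deviation $\epsilon$ for the sample $(e_i)$ is at most $C_K'\sqrt\rho$ w.p.a.1.

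For a unit vector $v$, clip $v'z$ at $\pm M$. Its integral over $A$ is an integral, over $s\in[0,M]$, of the measures of $A\cap\{\pm v'z>s\}$ with the corresponding signs. The empirical and Gaussian values therefore differ by at most $2M\epsilon$. Clipping costs at most $\|E\|^2/(NM)+1/M\le10/M$. Choose $M$ large and then $\rho$ small.

Finally, replacing $\{i:e_i\in A\}$ by $S$ affects only units of $G$. It changes the count by $o(N)$ and the sum by at most $2\|E\|\sqrt n=o(N)$. ∎

For $t\ge0$ define
$$f_\kappa(t)=\frac{\varphi(t)+\kappa}{2\bar\Phi(t)}-\frac{\varphi(t)}{2\Phi(t)},\qquad\text{so that}\qquad f_\kappa(t)-t=\frac{\kappa-\psi(t)}{2\bar\Phi(t)}.\tag{A.5}$$
This function is increasing, because $\varphi/\bar\Phi$ increases and $\varphi/\Phi$ decreases. Also $t^*=f_{\kappa^*}(t^*)>\kappa^*$.

**Lemma A.2.** *Let $K=2$ and $\bar\kappa<\kappa^*$. There are $\rho>0$ and $\eta_0\in(0,1/3]$, depending only on $\bar\kappa$, with the following property. If $d\le\rho N$ and $\kappa\le\bar\kappa$, then w.p.a.1 every start with $|N_1-N_2|\le\eta_0N$ is trapped at level $\bar\Phi(t^*)/2$.*

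**Proof.** Fix $\kappa_1\in(\bar\kappa,\kappa^*)$, and take $\rho$ so small that $\Pi/N\le\kappa_1$ and Lemma A.1 holds for a small $\eta$. Suppose $|t|\le t^*$. Then
$$m_1^+=\frac{\varphi(t)u+b_1}{\bar\Phi(t)}+O(\eta),\qquad m_2^+=\frac{-\varphi(t)u+b_2}{\Phi(t)}+O(\eta),\tag{A.6}$$
where $b_k=N^{-1}\sum_{i\in S_k^+}\nu_{k_i^0}$. Since $\|b_1\|+\|b_2\|\le\kappa_1$, the triangle inequality gives
$$|t^+|\le\|m_1^++m_2^+\|/2\le f_{\kappa_1}(|t|)+O(\eta)\le f_{\kappa_1}(t^*)+O(\eta).$$
By (A.5), $f_{\kappa_1}(t^*)<t^*$. The condition $|t|\le t^*$ is therefore preserved when $\eta$ is small.

At the start, $\|\bar z\|\le\kappa_1+\eta$, and $\|w\|\le C$ by (A.3). So (A.4) gives $|t|\le\kappa_1+\eta+C\eta_0\le t^*$ for small $\eta$ and $\eta_0$. Each later fitted group thus has at least $(\bar\Phi(t^*)-\eta)N$ units, of which $o(N)$ lie in $G$. ∎

**Lemma A.3.** *Let $K=2$ and $\rho>0$. There are $p_1,\kappa_1>0$, depending only on $\rho$, with the following property. If $d\ge\rho N$ and $\kappa\le\kappa_1$, then w.p.a.1 every start with $\min_kN_k\ge N/3$ and $B\ge d/2$ keeps $\min_kN_k\ge p_1N$ at all iterations.*

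**Proof.** We have $\|E\|\le A\sqrt d$ with $A=1+2/\sqrt\rho$. Put $\lambda=(10A)^{-2}$.

Choose $p_0\le\min\{1/3,\rho/64\}$ with $p_0\log(e/p_0)\le\rho/64$. Project the rows of $Z$ off the span of the $\nu_k$, which leaves pure noise in at least $d-K^0$ dimensions. Apply the bound on $s_{\min}$ with $x=\sqrt d/4$ to every set of $\lfloor p_0N\rfloor$ rows. There are at most $e^{d/64}$ such sets, so w.p.a.1
$$\|Z'v\|^2\ge d\|v\|^2/4\quad\text{for all }v\text{ with at most }p_0N\text{ nonzero entries}.\tag{A.7}$$
Choose $p_1$ so that $(\lambda/4)\log\{\lambda p_0/(2p_1)\}>(A+1)^2$. Then choose $\kappa_1$ so that $\Pi\le\sqrt{\lambda p_1Nd}/8$.

*No group collapses in one step.* Suppose $M=\min_kN_k\ge p_1N$, and consider $S=S_1$; the case of $S_2$ is symmetric. Put $h_i=u'z_i-t$. Since $S^+=\{i:h_i>0\}$, (A.3) gives
$$|S|\,\|w\|/2=\sum_{i\in S}h_i\le\sum_{i\in S^+}h_i\le A\sqrt{d|S^+|}+\Pi+|S^+|\,|t|.$$
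As $B$ never decreases, $\|w\|\ge\sqrt{B/M}\ge\sqrt{d/(2M)}$. By (A.3), $|t|\le(A+1/8)\sqrt{d/M}$. Divide by $|S|\sqrt{d/M}$ and put $x=|S^+|/|S|$:
$$\frac1{2\sqrt2}\le A\sqrt x+\frac18+\Bigl(A+\frac18\Bigr)x.$$
This forces $x\ge\lambda$.

*Shrinking a small fitted group raises $B$.* Suppose also that $|S^+|<|S|\le p_0N/2$. The vector $v=1_{S^+}/|S^+|-1_S/|S|$ has $\|v\|^2=|S\triangle S^+|/(|S||S^+|)$. By (A.3) and (A.7),
$$B^+-B\ge|S^+|\,\|Z'v\|^2\ge\frac d4(1-x)\ge\frac{\lambda d}4\log\frac1x.$$

*Conclusion.* Suppose a group first falls below $p_1N$ at iteration $r$. Just after the last earlier iteration at which it exceeded $p_0N/2$, it had at least $\lambda p_0N/2$ units. Summing the last display over the subsequent shrinking steps gives $B>(A+1)^2d$ at iteration $r$. But both groups then have at least $\lambda p_1N$ units, so
$$\sqrt B\le\|E\|+\Pi/\sqrt{\lambda p_1N}\le(A+1)\sqrt d.$$
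This is a contradiction. ∎

In the next two lemmas $K=K^0=2$. Write $\Delta=\nu_2$, $D=\|\Delta\|$ and $\bar u=\Delta/D$.

**Lemma A.4.** *There is $\rho_0>0$, depending only on $\underline\delta$, such that the following holds on (A.1) for large $N$. If $S=S_1$ satisfies*
$$|S|\le4N/5,\qquad|G\setminus S|\le n/20,\qquad\|E\|\sqrt{|S|}\le\rho_0nD,$$
*then the iteration reaches the true partition in $O(\log N)$ steps.*

**Proof.** Assume the third condition only with $2\rho_0$. Put $a=|S\cap G|/|S|$ and $b=|G\setminus S|/(N-|S|)$. The first two conditions give $b\le a/4$. The third gives
$$\|m_1-a\Delta\|\le5\rho_0aD,\qquad\|m_2-b\Delta\|\le5\rho_0aD.$$
For small $\rho_0$, it follows that $\|u-\bar u\|\le C\rho_0$ and $aD/3\le t\le2aD/3$. By (A.1),
$$\max_i|u'e_i|\le o(D)+C\rho_0\sqrt{2T}\le D/10.$$

Every unit of $G$ therefore lies in $S^+$. A dominant unit lies in $S^+$ only if $u'e_i>aD/3$. There are at most $9\|E\|^2/(aD)^2\le|S|/4$ such units, and none if $a\ge1/3$.

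Thus $G\subset S^+$ and $|S^+|\le n+|S|/4$. The size never exceeds the larger of $4n/3$ and its initial value, so the conditions persist with $2\rho_0$. After $O(\log N)$ steps we have $|S|\le3n$, and the next iterate is $G$. ∎

**Lemma A.5.** *Suppose $n\to\infty$ and $nT/N\to\infty$. Label a random start so that $u'\Delta\ge0$. Then $|G\setminus S_1^+|=o_p(n)$, and $|S_1^+|\le4N/5$ w.p.a.1.*

**Proof.** Let $n_k=|S_k\cap G|$, and let $\bar e_k$ be the mean error in $S_k$. Then $w=\chi\Delta+\bar e_1-\bar e_2$ with $\chi=n_1/N_1-n_2/N_2$. Before relabeling, $N\chi/\sqrt n\xrightarrow{d}N(0,4)$. Hence $|w'\Delta|$ has exact order $\sqrt nD^2/N$ in probability, while $\|w\|=O_p(\sqrt nD/N+\sqrt{d/N})$. Using $D^2\ge\underline\delta^2T\ge\underline\delta^2d$, we obtain
$$u'\Delta/(1+\|w\|)\xrightarrow{p}\infty.$$

Given the start, the deviations $e_i-\bar e_k$, $i\in S_k$, are independent of $(\bar e_1,\bar e_2)$. Conditionally on these means we may therefore write, for $i\in S_k$,
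$$u'z_i-t=\omega_i-\bar\omega_k+\bigl(1\{i\in G\}-n_k/N_k\bigr)u'\Delta\pm\|w\|/2.$$
Here the $\omega_i$ are i.i.d. $N(0,1)$, $\bar\omega_k$ is their mean over $S_k$, and the sign is plus for $k=1$.

The expression is positive for all but $o_p(n)$ units of $G$. It is negative for each dominant unit of $S_2$ with $\omega_i<\bar\omega_2$, and there are $(1/4+o_p(1))N$ of these. ∎

**Proof of Proposition 1.** (i) Let $S$ be the smaller group of an LS minimizer. Since $Z'v_S=\sqrt{n(1-n/N)}\,(v_S'v_G)\Delta+E'v_S$ and $\|E\|=o(\sqrt nD)$, comparison with the true partition gives $|v_S'v_G|\to1$. Now
$$v_S'v_G=\frac{|S\cap G|-|S|n/N}{\sqrt{|S|(1-|S|/N)\,n(1-n/N)}},$$
and the negative part of this expression tends to zero. So $|S\cap G|^2\ge(1-o(1))\,|S|(1-|S|/N)\,n$. With $|S|\le N/2$, this gives first $|S|\le3n$, and then $|S\cap G|/n\to1$. Lemma A.4 applies. A minimizer is a fixed point of the iteration, so it is the true partition.

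(ii) The true partition has $\sqrt B\le\sqrt nD+O_p(\sqrt d)=o_p(\sqrt N)$. Splitting by the sign of the first coordinate of $e_i$ gives $\sqrt B\ge\sqrt{(2/\pi+o_p(1))N}-\sqrt nD$, which is larger.

(iii) With probability at least $n/N$, the two drawn units come from different groups. By (A.2), the first assignment is then the true partition, which is a fixed point. ∎

**Proof of Theorem 1.** (i) Take $\rho$ and $\eta_0$ from Lemma A.2 with $\bar\kappa=\kappa^*/2$. Use that lemma when $d\le\rho N$, and Lemma A.3 otherwise. By Hoeffding's inequality, a start violates $|N_1-N_2|\le\eta_0N$ with probability at most $2e^{-\eta_0^2N/2}$. Given the start, $B$ is noncentral $\chi^2_d$, so $P(B<d/2)\le e^{-d/16}$. This is at most $e^{-\rho N/16}$ in the second case. A union bound over the $R$ starts proves the claim for small $c$.

(ii) When $\kappa$ is bounded away from zero,
$$\frac{nD^2}{N+d}=\kappa D\sqrt{\frac N{N+d}}\to\infty.$$
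So Lemma A.5 and Proposition 1(i) apply. Also $\|E\|\sqrt N\le\sqrt5\,nD/\kappa$. If $\kappa>\sqrt5/\rho_0$, the first iterate satisfies the conditions of Lemma A.4. The run thus reaches the true partition, which is the unique minimizer and is selected for every $R$. ∎

**Proof of Theorem 2.** Part (i) follows from Lemma A.2 and Hoeffding's inequality.

For (ii), passing to subsequences and using Theorem 1(ii), we may assume $\kappa\to\kappa_0\in(\kappa^*,\infty)$. Put $x=u'\bar u$. At the start, $x\ge0$ by the labeling, and $t=\kappa_0x+o_p(1)$ by (A.4).

Suppose $t$ is bounded and $|G\setminus S_1^+|=o_p(n)$. Then (A.6) holds with $b_1=\kappa_0\bar u$, $b_2=0$ and errors $o_p(1)$. Without the errors, it defines a continuous map $(x,t)\mapsto(x^+,t^+)$, which we study for $x,t\ge0$.

Under this map, $u^+$ is proportional to $u+\beta\bar u$, where $\beta=\kappa_0\Phi(t)/\varphi(t)\ge\kappa_0$. The angle $\vartheta$ between $u$ and $\bar u$ therefore satisfies
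$$\tan\vartheta^+=\frac{\sin\vartheta}{\cos\vartheta+\beta}\le\min\Bigl\{\frac1{\kappa_0},\frac{\tan\vartheta}{1+\kappa_0}\Bigr\}.$$
So $x$ is bounded away from zero after one step and tends to one, uniformly over initial states. The vector $m_1^++m_2^+$ is a nonnegative combination of $u$ and $\bar u$, and both $u'u^+$ and $\bar u'u^+$ are at least $x$. By (A.5),
$$t^+\ge xf_{\kappa_0}(t)\ge x(t+\kappa_0-\kappa^*).$$
It follows that, for any fixed $t_1$, all orbits from $\{(x,\kappa_0x):0\le x\le1\}$ exceed $t_1+1$ within a bounded number of steps.

The actual iterates follow these orbits within $o_p(1)$ for that many steps, provided $|G\setminus S_1^+|=o_p(n)$ at each step. Lemma A.5 gives this at the first step. At later steps $x\ge c'>0$ and $t$ is bounded, so a unit of $G$ is left out only if $|u'e_i|\ge c'D/2$. The number of such units is $O(\|E\|^2/D^2)=O(N/T)=o(n)$.

We thus reach an iterate with $|S_1|\le2\bar\Phi(t_1)N$ and $|G\setminus S_1|=o_p(n)$. Since $\|E\|\le3\sqrt N$ and $nD/N\to\kappa_0$, Lemma A.4 applies when $t_1$ is large. Proposition 1(i) completes the proof. ∎

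## Appendix B: Proofs of Results of Section 4

**Proof of Theorem 3.** As $\kappa$ is bounded, $n=O(\sqrt N)$, and so $n\sqrt{T\log N}=o(T)$. For a start, let $A_k=S_k\cap G_1^0$ and $\xi_k=\sum_{i\in A_k}e_i$. Call the start *regular* if, for all $i$ and $k$,
$$\bigl||A_k|-N/K\bigr|\le\eta N/K,\qquad\bigl|e_i'\xi_k-T\,1\{i\in A_k\}\bigr|\le\eta T.$$
Given $e_i$ and the start, $e_i'\sum_{j\in A_k\setminus\{i\}}e_j$ is centered normal with variance at most $N\|e_i\|^2$. The probability that (A.1) holds and the start is irregular is therefore at most
$$Ce^{-\eta^2N/K^2}+2NKe^{-\eta^2T/(16N)}\le e^{-c'\min\{N,T/N\}}$$
for some $c'>0$ and large $N$.

Consider any partition that agrees with a regular start on $G_1^0$, and put $s_k=\sum_{i\in S_k}\nu_{k_i^0}$. Summing the regularity condition over $A_k$ gives $\|\xi_k\|^2=T|A_k|(1+O(\eta))$. By (A.1),
$$\Bigl\|\sum_{i\in S_k}z_i\Bigr\|^2=\|\xi_k\|^2+\|s_k\|^2+o(NT),$$
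and $e_i'\sum_{j\in S_k\cap G}z_j=o(T)$ for dominant $i$. Hence, for $i\in A_a$ and $b\ne a$,
$$\|z_i-m_b\|^2-\|z_i-m_a\|^2=\frac{KT}N\Bigl\{2+\frac{K(\|s_b\|^2-\|s_a\|^2)}{NT}+O(\eta)\Bigr\}.\tag{B.1}$$

(i) We have $\|s_a\|^2\le\Pi^2=\kappa^2NT(1+o(1))$. For small $\eta$, (B.1) is positive wherever the units of $G$ are placed. By induction no dominant unit moves. A union bound over the starts proves (i).

(ii) Now $n$ has exact order $\sqrt N$. For the partitions just considered, $\|m_k\|^2=O(T/N)$ and $e_i'm_k=O(T/N)$ for all $i$. So each $i\in G$ maximizes $\Delta'm_k+O(T/N)$ over $k$.

At the start, with $n_k=|S_k\cap G|$, we have $\Delta'm_k=D^2n_k/N_k+O_p(\sqrt{T/N})$. By the multinomial central limit theorem, the gap between the two largest $n_k/N_k$ has exact order $\sqrt n/N$ in probability. All of $G$ therefore moves to one group, say $a$. No dominant unit moves at this step, because the $\|s_k\|^2$ differ by $o_p(NT)$.

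At the second step, $\|s_a\|^2=\kappa^2NT(1+o(1))$ and the other $s_k$ vanish. By (B.1), all dominant units leave group $a$ and none enters it. The units of $G$ stay, because $D^2n/N_a$ has order $T/\sqrt N$, while the other terms are $O(T/N+\sqrt{T\log N})=o(T/\sqrt N)$. Group $a$ now equals $G$, and by (A.2) it remains so. ∎

**Proof of Theorem 4.** We first record three facts about $\Phi_d$. Their constants do not depend on $d$.

(a) A set of mass $p$ has a centroid of norm at most $\sqrt{2\log(1/p)}$, by Jensen's inequality applied to exponentials of linear functions. If the set lies in a half-space, its centroid is at distance at least $p$ from the boundary, because $\varphi\le1/2$. So the centroids of two Voronoi cells are separated by at least the larger of their masses.

For (b) and (c), let $J$ be a set of fewer than $K$ points. Let $W$ be the region closer to a point $m$ than to all points of $J$.

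(b) If $\|m\|\le L$ and $m$ is at distance at least $r$ from $J$, then $\Phi_d(W)\ge\phi(r,L)$ for a positive constant $\phi(r,L)$. Indeed, $W$ contains the cylinder over the open ball of radius $r/2$ about $m$ in the span of $J\cup\{m\}$. That span has dimension at most $K$.

(c) Suppose the points of $J$ have norm at most $L$, and $\|m\|\ge\tilde L:=\max\{8L,(12L\sqrt{2K})^{1/2}\}$. Then $\Phi_d(W)\ge\bar\Phi(2\|m\|/3)/2$. To see this, write $z=xm/\|m\|+z_\perp$. The point $z$ lies in $W$ if $x\ge2\|m\|/3$ and $z_\perp'\tilde m<\|m\|^2/12$ for all $\tilde m\in J$. The second condition is independent of the first, and has probability at least $1/2$ by Chebyshev's inequality.

*An invariant family of configurations.* Put $\ell(p)=1+\sqrt{2\log(1/p)}$ and $\tau_1=1/K$. For $j=2,\dots,K$, put $L_j=\ell(\tau_{j-1})$ and choose $0<\tau_j\le\tau_{j-1}/2$ with
$$K\tau_j\le\min\bigl\{\phi(\tau_{j-1}/2,\tilde L_j),\ \bar\Phi(2\ell(\tau_j)/3)/2\bigr\}.$$
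This is possible because $\bar\Phi(2\ell(p)/3)=p^{4/9+o(1)}$ as $p\to0$. Call a set of $K$ means *admissible* if, for each $j$, its $j$-th largest Voronoi cell has $\Phi_d$-mass at least $\tau_j$.

Suppose the current means are admissible. By Lemma A.1, if $\kappa_K$ is small enough in terms of $K$, each updated mean is within $\tau_K/4$ of the Gaussian centroid of its cell. Fix $j\ge2$, and let $J$ be the updated means of the $j-1$ largest cells. By (a), each has norm at most $L_j$ and is at least $\tau_{j-1}/2$ from every other updated mean. By (b), each of their new cells has mass at least $\tau_j$.

The updated mean of the $j$-th largest cell has norm at most $\ell(\tau_j)$. By (b) or (c), it is closer than all of $J$ on a region of mass at least $K\tau_j$. That region is covered by new cells of means outside $J$, so one of those cells has mass at least $\tau_j$.

Hence at least $j$ new cells have mass at least $\tau_j$, and admissibility is preserved. By Lemma A.1, a run with an admissible start is trapped at level $\tau_K/2$, provided its initial groups have at least $N/(2K)$ units each.

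*The start.* Fix a small $\eta>0$. Since $\kappa$ is bounded, $N/n\ge c'\sqrt T$ for some $c'>0$. Hoeffding's inequality and the singular value bound show that the following hold for all $k$ and $g$, except with probability $Ce^{-c''\sqrt T}$:

- $|N_k-N/K|\le\eta\sqrt{NT}$;
- $\bigl||S_k\cap G_g^0|-N_g^0/K\bigr|\le\eta\sqrt N$ for $g\ge2$;
- the Gram matrix of the vectors $\sqrt{N_k/T}\,\bar e_k$ is within $\eta$ of $I_K$.

Put $\bar\nu=N^{-1}\sum_i\nu_{k_i^0}$. The first two conditions give $\|m_k-\bar\nu-\bar e_k\|\le C\eta\sqrt{T/N}$. So the vectors $a_k=\sqrt{N/(KT)}\,(m_k-\bar\nu)$ have Gram matrix $I_K+O(\eta)$. Cell $k$ is
$$\Bigl\{z:\ z'(a_k-a_l)\ge\bar\nu'(a_k-a_l)+\tfrac12\sqrt{KT/N}\,(\|a_k\|^2-\|a_l\|^2)\ \text{for all }l\Bigr\}.$$
The right-hand sides are at most $2\kappa+o(1)$ in absolute value. The mass of the cell is continuous in these offsets and in the Gram matrix, and equals $1/K$ at zero offsets and Gram matrix $I_K$. For small $\eta$ and $\kappa_K$, every cell thus has mass at least $1/(2K)\ge\tau_2$, so the start is admissible. A union bound over the starts finishes the proof. ∎

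**Proof of Proposition 2.** For a start, write $m_k=\bar\nu+b_k+\bar e_k$, where $b_k=N_k^{-1}\sum_{i\in S_k}(\nu_{k_i^0}-\bar\nu)$. Both $\|b_k\|$ and $\|\bar e_k\|$ are $O_p(\sqrt{T/N})$. Conditioning on the start and using a union bound gives
$$\max_i|e_i'(b_k+\bar e_k)|=O_p\bigl(T/N+\sqrt{T\log N/N}\bigr),\qquad(\nu_g-\bar\nu)'\bar e_k=O_p\bigl(\sqrt{T/N}\bigr).$$
Hence, uniformly in $i\in G_g^0$,
$$\|z_i-m_k\|^2=\|z_i-\bar\nu\|^2-2(\nu_g-\bar\nu)'b_k+o_p(T/\sqrt N).$$
By the central limit theorem for the random labels, the array $\sqrt{N/K}\,(\nu_g-\bar\nu)'b_k/T$ converges in distribution to $\zeta_g^{(k)}-K^{-1}\sum_l\zeta_g^{(l)}$. The limit has no ties.

W.p.a.1 the first reassignment therefore keeps each true group intact, and sends group $g$ to the $k$ that maximizes $(\nu_g-\bar\nu)'b_k$. If this map is a bijection, the result is the true partition, which is a fixed point. Otherwise a fitted group is dropped, and the run cannot end at the true partition. The map depends only on the start, and the starts are independent. This gives the limit $1-(1-q)^R$.

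Finally, write $\zeta_g^{(k)}=a_g'\xi^{(k)}$ with nonzero vectors $a_g$ and independent standard Gaussian vectors $\xi^{(k)}$. Two coordinates have correlation one exactly when the corresponding $a_g$ have the same direction. In that case they share their maximizer, and $q=0$. If all directions are distinct, the map is a bijection whenever each $\xi^{(k)}$ is close to $a_k/\|a_k\|$. This event has positive probability, so $q>0$. ∎
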